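# A Short Proof of the Load Bounds for Joins on Heterogeneous Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frisk and Koutris determined, up to a logarithmic factor, the one-round load of a full Conjunctive Query without self-joins on machines with different linear cost functions. Their result covers matching and dense databases whose relations have equal cardinality. We give a short, self-contained proof of both bounds. One gluing rule and a geometric series replace the packing algorithm, and a count of messages replaces the entropy analysis. The dense upper bound needs a granularity condition, which is implicit in the original proof and cannot be omitted. The sparse upper bound is randomized, with the same form of failure probability as before. Because the gluing rule accepts hyperrectangles of any shape, the proof extends to relations of different cardinalities, provided the number of machines is not too large for the input. This case was open for general queries.

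## 1 Introduction

The cost of a parallel join is often dominated by moving data. The MPC model of Beame, Koutris and Suciu [2] measures this cost by the *load*, the largest number of bits delivered to one machine. Real clusters mix fast and slow machines, so Frisk and Koutris [6] gave each machine $c$ a weight $w_c$ and charged it $N/w_c$ for receiving $N$ bits.

Their main result concerns $p$ machines and relations of $m$ tuples over a domain of size $n$. On matching and dense databases, the optimal one-round load lies between
$$\Omega\left(\frac{m}{\|\mathbf w\|_{\tau^*}}\right)\qquad\text{and}\qquad O\left(\frac{m\log n}{\|\mathbf w\|_{\tau^*}}\right),$$
where $\tau^*$ is the fractional vertex cover number of the query [6, Theorems 1, 2, 11, 12]. We derive these bounds using only the inequalities of Markov, Jensen and Hölder, and linear programming duality.

**Our Contributions.**

- We prove the upper bound for every fractional vertex cover (Section 4). For dense inputs, we need either that each machine's share of the domain contains at least one value per variable, or that $p\le n/2$. The first condition is used tacitly in [6], and the bound is false with no condition at all. For matchings, we give an explicit failure probability.
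- We prove the lower bound for every fractional edge packing, with no restriction on the weights or on how messages are encoded (Section 5).
- We extend both bounds to different cardinalities and to cost functions of polynomial growth (Section 6). The upper bound holds for dense inputs when $p\le n/2$, and for matchings with high probability when the largest relation has $\omega(p\log p)$ tuples. For linear costs the gap is $O(\log n)$. This was shown in [6] for the cartesian product and the binary join, star and triangle queries, and left open in general.

**Technical Ideas.** The algorithm gives each machine a hyperrectangle of potential outputs, and the difficulty is to cover the output space with these. In [6], this takes five lemmas: the shapes are shown to form a chain, grouped into buckets, merged in two phases, and rescaled. We instead give each machine a constant number of copies of its hyperrectangle, round the sides to powers of two, and glue equal shapes in any order. The process must produce the whole space, because *one hyperrectangle of every possible shape has only constant total volume*.

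For the lower bound, we must limit the number of input tuples that a message can certify. In [6], this is done by estimating the entropy of each input distribution and how it decreases as tuples are revealed. We use only that a fixed set of $t$ tuples is present with probability exponentially small in $t$, and that there are few short messages.

## 2 Related Work

**MPC Algorithms.** Routing tuples along a grid is the HyperCube algorithm [1, 2]. The outline of our lower bound is due to Beame et al. [2]: bound the known tuples of each relation, then combine the relations with a Hölder-type inequality. Both [2] and [6] apply Friedgut's inequality [5] to an enlarged query. We use Finner's form [3], which applies directly to edge packings, and include its proof. Property (3) below is called *spreadness* in probabilistic combinatorics [4].

**Heterogeneous Machines.** Hu, Koutris and Blanas [8] introduced a weighted HyperCube algorithm that packs squares to compute a cartesian product. The closest work is [6], which contains the only earlier proof we know for general queries. We take from it the side lengths, the rounding, the routing rule and the operation of merging hyperrectangles. The linear program in Section 6 was also suggested there. It could not be used, because its solutions were not known to form a chain.

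**Geometric Covering.** Covering a cube by bodies of large total volume is a classical problem, studied by Moon and Moser [9] and Groemer [7]. Lemma 3 is an elementary statement of this type, and we claim no priority for it as a geometric fact.

## 3 Background

**Computation Model.** There are $p$ machines with shared random bits. In a single round, machine $c$ receives $N_c$ bits and then outputs some query answers. It never outputs a non-answer. The load is $\max_c g_c(N_c)$. Until Section 6, we take $g_c(N)=N/w_c$ with $w_c>0$, and we write $\|\mathbf w\|_s=(\sum_c w_c^s)^{1/s}$.

Our algorithms route each tuple separately, so the initial placement of the data does not matter. For lower bounds we use the setting of [2, 6]. Each relation starts at its own input server, which sends each machine one arbitrary bit string. A machine sees only these strings and the random bits, and the load is the maximum over all executions.

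**Conjunctive Queries.** We fix a full Conjunctive Query (CQ) without self-joins or selections,
$$q(x_1,\dots,x_k)\ \text{:-}\ S_1(\mathbf y_1),\dots,S_l(\mathbf y_l).$$
Relation $S_j$ has arity $r_j\ge1$ and $m_j\ge 1$ tuples over $[n]$, where $n\ge2$. We write $\pi_j$ for the projection onto the variables of $S_j$.

A *fractional vertex cover* is a vector $\mathbf v\ge0$ with $\sum_{i:x_i\in S_j}v_i\ge1$ for all $j$. A *fractional edge packing* is a vector $\mathbf u\ge0$ with $\sum_{j:x_i\in S_j}u_j\le1$ for all $i$. Put $v=\sum_i v_i$ and $u=\sum_j u_j$. By duality, $\min v=\max u=\tau^*$.

**Input Distributions.** Fix $\theta\in(0,1)$. In a *$\theta$-dense database*, $m_j=\theta n^{r_j}$. In a *matching database*, no value is repeated within a column of a relation, and unary relations satisfy $m_j\le\theta n$. A *random instance* of either class draws its relations independently and uniformly, with the given cardinalities.

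Logarithms are in base 2, and $0^0=1$. Hidden constants depend only on $q$ and $\theta$, and in Section 6 also on the growth exponent $a$.

## 4 The Upper Bound

Suppose all relations have $m$ tuples. For a fractional vertex cover $\mathbf v$, let
$$\rho_c:=\frac{w_c}{\|\mathbf w\|_v}\le 1,\qquad L^{\mathsf{upper}}_{\mathbf v}:=\frac{m\log n}{\|\mathbf w\|_v}.$$

**Theorem 1 (Dense Inputs).** *Let $\mathbf v$ be any fractional vertex cover. Suppose that $\rho_c^{v_i}n\ge1$ for all $c,i$, or that $p\le n/2$. Then a deterministic one-round algorithm computes $q$ with load $O(L^{\mathsf{upper}}_{\mathbf v})$ on every $\theta$-dense database with relations of size $m$.*

**Theorem 2 (Sparse Inputs).** *Let $\mathbf v$ be any fractional vertex cover. A randomized one-round algorithm computes $q$ on every matching database with relations of size $m$. Its load is $O(L^{\mathsf{upper}}_{\mathbf v})$, except with probability at most $l\sum_c e^{-m\rho_c}$.*

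The numbers $\rho_c^{v_i}n$ are the side lengths in [6], where they are treated as numbers of domain values. The first condition in Theorem 1 makes this explicit, and Remark 12 shows that some condition is necessary. Up to a constant in the exponent, the probability in Theorem 2 is the "high probability" guarantee derived in [6].

### 4.1 Sizing the Hyperrectangles

We work in the cube $\Lambda=[0,1)^k$. A *hyperrectangle* is a product of half-open intervals with lengths in $(0,1]$. Its *shape* is the vector of these lengths, and $|\cdot|$ denotes its volume.

Give machine $c$ a hyperrectangle $\Lambda_c$ with sides $\lambda_{c,i}=\rho_c^{v_i}$. Since $\rho_c\le1$ and $\mathbf v$ is a cover,
$$\sum_c|\Lambda_c|=\sum_c\rho_c^{\,v}=1,\qquad |\pi_j\Lambda_c|=\rho_c^{\sum_{i:x_i\in S_j}v_i}\le\rho_c. \tag{1}$$

### 4.2 Gluing the Hyperrectangles

Call a hyperrectangle *dyadic* if its side lengths belong to $\{1,\frac12,\frac14,\dots\}$.

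**Lemma 3 (Gluing).** *If a finite family of dyadic hyperrectangles, with repetitions allowed, has total volume at least $2^k$, then some of its members can be translated to partition $\Lambda$.*

*Proof.* While two members have the same shape and this shape has a side shorter than 1, place them end to end in that direction and replace them by their union. The union is dyadic, the total volume is unchanged, and the number of members decreases. So the process stops.

If no member is then a unit cube, the finitely many remaining shapes are distinct. Their total volume is therefore strictly less than
$$\sum_{e_1,\dots,e_k\ge0}2^{-e_1-\dots-e_k}=2^k,$$
a contradiction. Hence some member is a unit cube, and the original members glued into it form the partition. ∎

### 4.3 From Hyperrectangles to an Algorithm

We state the next lemma for arbitrary shapes and cardinalities, since the proof is the same.

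**Lemma 4 (Routing).** *Suppose each machine $c$ has a hyperrectangle $\Lambda_c$ with sides $\lambda_{c,i}$ and a number $T_c$ such that*
$$\sum_c|\Lambda_c|\ge1\qquad\text{and}\qquad m_j\,|\pi_j\Lambda_c|\le T_c\ \text{ for all } c,j. \tag{2}$$
*Then $q$ can be computed in one round so that each machine $c$ receives $O(T_c\log n)$ bits:*

1. *on $\theta$-dense databases, if all $\lambda_{c,i}\ge1/n$;*
2. *on matching databases, except with probability at most $l\sum_c e^{-T_c}$.*

*Proof.* Round the sides of each $\Lambda_c$ up to powers of two, and take $2^k$ copies of the result. Lemma 3 gives a partition of $\Lambda$ in which machine $c$ owns at most $2^k$ tiles, each with sides at most $2\lambda_{c,i}$. Let $R_c$ be the union of these tiles.

Choose maps $h_i:[n]\to[0,1)$, one per variable, and let $\mathbf h$ apply them to a tuple coordinatewise. Send $\mathbf t\in S_j$ to every machine $c$ with $\mathbf h(\mathbf t)\in\pi_jR_c$. Each machine outputs the join of the tuples it receives. Every answer $\mathbf a$ is found by the machine with $\mathbf h(\mathbf a)\in R_c$.

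A tuple takes $O(\log n)$ bits. It remains to show that the number $X$ of tuples of $S_j$ sent to $c$ is $O(T_c)$.

*Dense inputs.* Let $h_i(z)=(z-1)/n$. An interval of length at most $2\lambda_{c,i}$ contains at most $2\lambda_{c,i}n+1\le3\lambda_{c,i}n$ of these points. Hence
$$X\le2^k(3n)^{r_j}|\pi_j\Lambda_c|\le6^kT_c/\theta .$$

*Matchings.* Let all values $h_i(z)$ be independent and uniform. (The tiles have dyadic endpoints, so finitely many random bits suffice.) Distinct tuples of $S_j$ differ in every column, so their images are independent and uniform. Thus $X$ is binomial, with mean $m_j|\pi_jR_c|\le4^kT_c$. It follows that $E[e^X]\le e^{(e-1)E[X]}\le e^{2\cdot4^kT_c}$, and Markov's inequality gives
$$\Pr[X\ge3\cdot4^kT_c]\le e^{-T_c}.$$
A union bound over $c$ and $j$ finishes the proof. ∎

**Remark 5 (Weak machines).** Machines with $|\Lambda_c|<1/(2p)$ hold less than $1/2$ of a unit of volume in total. We may leave them idle and take $2^{k+1}$ copies for each of the others. Every side and every projection of a remaining hyperrectangle has measure at least $|\Lambda_c|\ge1/(2p)$. For this variant, part 1 holds whenever $p\le n/2$, and the failure probability in part 2 is at most $lp\exp(-\max_j m_j/(2p))$.

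*Proof of Theorems 1 and 2.* By (1), condition (2) holds with $T_c=m\rho_c$. Apply Lemma 4, or Remark 5 in the dense case with $p\le n/2$. The cost of machine $c$ is $O(m\rho_c\log n/w_c)=O(L^{\mathsf{upper}}_{\mathbf v})$. ∎

## 5 Lower Bounds

For a nonzero fractional edge packing $\mathbf u$, let
$$L^{\mathsf{lower}}_{\mathbf u}:=\frac{m}{\|\mathbf w\|_u}.$$
We also fix the integer constant $\kappa:=\lceil\max\{4,\,2/\log(1/\theta)\}\rceil$.

**Theorem 6.** *Let $\mathbf u$ be any nonzero fractional edge packing, and let $I$ be a random matching or $\theta$-dense instance with relations of size $m$. A one-round algorithm that outputs at least $\varepsilon E[|q(I)|]$ answers in expectation has load at least $\varepsilon^{1/u}L^{\mathsf{lower}}_{\mathbf u}/\kappa$. In particular, outputting all answers requires load $\Omega(L^{\mathsf{lower}}_{\mathbf u})$.*

Since $\|\mathbf w\|_s$ is nonincreasing in $s$, the best cover and the best packing both have value $\tau^*$. So the two bounds differ by a logarithmic factor.

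**Corollary 7.** $\min_{\mathbf v}L^{\mathsf{upper}}_{\mathbf v}=m\log n/\|\mathbf w\|_{\tau^*}=\log n\cdot\max_{\mathbf u}L^{\mathsf{lower}}_{\mathbf u}$.

We prove Theorem 6 by bounding the expected output of one machine. We may fix the algorithm's random bits, since the bound can be averaged over them afterwards. The lemmas below allow different cardinalities.

**Definition 8.** The set $K_{c,j}$ of tuples of $S_j$ *known* to machine $c$ is the intersection of all possible instances of $S_j$ that produce the message $c$ received from server $j$.

The set $K_{c,j}$ is a subset of $S_j$ and a function of that message. Machine $c$ can output $\mathbf a$ only if $\pi_j\mathbf a\in K_{c,j}$ for all $j$. Otherwise we could change one relation so that $\mathbf a$ is not an answer, without changing what $c$ sees.

**Lemma 9.** *If machine $c$ always receives at most $B$ bits, then $E[|K_{c,j}|]\le\kappa B$. If $S_j$ is a matching of arity at least 2, then $E[|K_{c,j}|]\le4B/\log n$.*

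*Proof.* Let $\beta=n^{-1/2}$ for a matching of arity at least 2, and $\beta=\theta$ otherwise. We claim that every fixed set $F$ of tuples satisfies
$$\Pr[F\subseteq S_j]\le\beta^{|F|}. \tag{3}$$
We may assume the probability is positive. Put $t=|F|$ and $(z)_t=z(z-1)\cdots(z-t+1)$.

A dense or unary relation is a uniform $m_j$-subset of $n^{r_j}\ge m_j/\theta$ tuples, so the probability is $(m_j)_t/(n^{r_j})_t\le\theta^t$. In the remaining case, there are $((n)_t)^{r_j}/t!$ matchings of size $t$, and $S_j$ contains $\binom{m_j}{t}$ of them. By symmetry, the probability is $(m_j)_t/((n)_t)^{r_j}\le1/(n)_t$. This is at most $n^{-t/2}$, because
$$((n)_t)^2\ge(n)_t\,t!=\prod_{i=0}^{t-1}(n-i)(i+1)\ge n^t.$$
This proves (3).

There are $2^{\lfloor B\rfloor+1}-1\le4^B$ strings of at most $B$ bits, so $K=K_{c,j}$ takes at most $4^B$ values. Moreover, $K=F$ implies $F\subseteq S_j$. By Jensen's inequality and (3),
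$$\beta^{-E[|K|]}\le E\big[\beta^{-|K|}\big]=\sum_F\Pr[K=F]\,\beta^{-|F|}\le4^B.$$
Taking logarithms gives $E[|K|]\le2B/\log(1/\beta)$, which implies both bounds. ∎

Write $Af$ for the average of a function $f$ on $[n]^k$.

**Lemma 10 (Finner [3]).** *Let $\mathbf u$ be a fractional edge packing, and let each $f_j:[n]^k\to[0,\infty)$ depend only on the variables of $S_j$. Then $A\prod_jf_j^{u_j}\le\prod_j(Af_j)^{u_j}$.*

*Proof.* Let $A_i$ average over $x_i$ alone. The factors with $x_i\notin S_j$ are constant in $x_i$, and the exponents of the others sum to at most 1. Hölder's inequality therefore gives $A_i\prod_jf_j^{u_j}\le\prod_j(A_if_j)^{u_j}$ pointwise. Each $A_if_j$ still depends only on the variables of $S_j$, so we can apply this for $i=1,\dots,k$ in turn. ∎

**Lemma 11.** *For every fractional edge packing $\mathbf u$, a machine $c$ that always receives at most $B$ bits outputs, in expectation, at most $E[|q(I)|]\prod_j(\kappa B/m_j)^{u_j}$ answers.*

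*Proof.* By symmetry, each tuple lies in $S_j$ with probability $\mu_j=m_j/n^{r_j}$. Hence $E[|q(I)|]=n^k\prod_j\mu_j$. Define
$$f_j(\mathbf a):=\Pr[\pi_j\mathbf a\in K_{c,j}]/\mu_j\in[0,1].$$
Lemma 9 gives $Af_j=E[|K_{c,j}|]/m_j\le\kappa B/m_j$.

The sets $K_{c,1},\dots,K_{c,l}$ are independent, since each depends on a different relation. So the expected number of answers output by $c$ is at most
$$\sum_{\mathbf a\in[n]^k}\prod_j\mu_jf_j(\mathbf a)=E[|q(I)|]\cdot A\prod_jf_j .$$
Since $u_j\le1$, we have $f_j\le f_j^{u_j}$. Lemma 10 now gives the claim. ∎

*Proof of Theorem 6.* At load $L$, machine $c$ receives at most $Lw_c$ bits. Summing Lemma 11 over the machines gives
$$\varepsilon\le\sum_c\left(\frac{\kappa Lw_c}{m}\right)^u=\left(\frac{\kappa L}{L^{\mathsf{lower}}_{\mathbf u}}\right)^u. \qquad ∎$$

This completes the proof of the main result. For matchings whose arities are all at least 2, Lemma 9 lets us replace $\kappa$ by $4/\log n$. The bounds then agree up to a constant, as they do for identical machines [2].

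**Remark 12 (Theorem 1 needs a condition).** Take the join of dense relations $S_1(x,z)$ and $S_2(y,z)$, the cover with $v_z=1$ and $v_x=v_y=0$, and $p=\lceil n^{3/2}\rceil$ machines of weight 1. Then $L^{\mathsf{upper}}_{\mathbf v}=O(\sqrt n\log n)$. Machine $c$ outputs at most $|K_{c,1}||K_{c,2}|$ answers, and at load $L$ this has expectation at most $(\kappa L)^2$. Producing all $\theta^2n^3$ expected answers therefore forces $L=\Omega(n^{3/4})$.

## 6 General Costs and Different Cardinalities

We now treat both extensions considered in [6] together. The cardinalities $m_j$ are arbitrary, and we describe machine $c$ by its *budget* $b_c(L)$ at load $L$.

- For linear costs, let $b_c(L)=Lw_c$ and $a=1$.
- For general costs, assume that $g_c(0)=0$, that $g_c$ is increasing and unbounded, and that $g_c(sN)\le s^ag_c(N)$ for all positive integers $s,N$, with a common constant $a\ge1$. Let $b_c(L)$ be the largest integer $N$ with $g_c(N)\le L$. This covers the well-behaved functions of [6] whenever their budgets are finite.

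In both cases, receiving $N$ bits costs at most $L$ exactly when $N\le b_c(L)$. Also,
$$s\,b_c(L)\le b_c(s^aL)\qquad\text{for every integer } s\ge1. \tag{4}$$

With $\mathbf u$ ranging over all fractional edge packings, define
$$V(B):=\min_{\mathbf u}\prod_j\left(\frac{B}{m_j}\right)^{u_j},\qquad L^*:=\min\Big\{L\ge 0:\sum_cV(b_c(L))\ge1\Big\}.$$
The function $V$ is continuous and nondecreasing, with $V(0)=0$ and $V(B)=1$ for $B\ge\max_jm_j$. The budgets are right-continuous and unbounded, so $L^*$ exists.

For equal cardinalities, the condition defining $L^*$ becomes $\sum_cb_c(L)^{\tau^*}\ge m^{\tau^*}$, which gives the bound of [6, Section 6]. For linear costs, $L^*$ is the best bound of [6, Section 7], where each machine has its own packing.

### 6.1 Lower Bound

**Theorem 13.** *Under the cost functions above, a one-round algorithm that outputs all answers on a random matching or $\theta$-dense instance has load at least $L^*/\kappa^a$.*

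*Proof.* Let $L$ be the load. Apply Lemma 11 to each machine, with the packing that minimizes its bound. Summing and using (4),
$$1\le\sum_cV(\kappa\,b_c(L))\le\sum_cV(b_c(\kappa^aL)).$$
Hence $\kappa^aL\ge L^*$. ∎

### 6.2 Upper Bound

**Theorem 14.** *Under the cost functions above, every full CQ without self-joins can be computed in one round with load $O(L^*\log^an)$:*

1. *on $\theta$-dense databases, if $p\le n/2$;*
2. *on matching databases, except with probability at most $lp\exp(-\max_jm_j/(2p))$.*

*Proof.* Put $T_c=b_c(L^*)$, and ignore machines with $T_c=0$. For each remaining machine, consider the linear program
$$\text{minimize }\sum_i z_i\quad\text{subject to}\quad \mathbf z\ge0,\qquad\sum_{i:x_i\in S_j}z_i\ge\log\frac{m_j}{T_c}\ \text{ for all } j.$$
Its dual maximizes $\sum_ju_j\log(m_j/T_c)$ over fractional edge packings, so its value is $-\log V(T_c)$.

Take an optimal $\mathbf z$ and set $\lambda_{c,i}=2^{-z_i}$. Then $|\Lambda_c|=V(T_c)$ and $m_j|\pi_j\Lambda_c|\le T_c$, so (2) holds by the definition of $L^*$. By Lemma 4 and Remark 5, machine $c$ receives at most $sT_c$ bits for some integer $s=O(\log n)$. By (4), its cost is at most $s^aL^*$. ∎

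Applying Lemma 4 directly gives the same load under its own side-length condition and failure probability.

For general costs, [6] states the overhead as $\log n$, while its Appendix E derives $\log^an$. The exponent is necessary for matchings. With one machine of cost $N^a$ and one binary atom, $L^*=m^a$, but Lemma 9 forces the machine to receive $\Omega(m\log n)$ bits.

## 7 Conclusion

The one-round load bounds for heterogeneous machines rest on two counting facts: distinct dyadic shapes have bounded total volume, and a short message has few possible values. The first fact requires no relation between the shapes of different machines. This shortens the proof for equal cardinalities and, under the size conditions of Theorem 14, extends it to different cardinalities.
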